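# Approximation of optimal feedback control: a short proof of convergence

Claude

*Autonomous unpublished manuscript*

**Abstract** Guo and Wu proved that two dynamic programming schemes for a finite horizon control problem converge, and that their feedback controls form minimizing sequences. We give a short elementary proof under the same assumptions: bounded data that are Lipschitz in state and time, a compact control set and, for the time-space scheme, an invariant polyhedron. The proof consists of a telescoping sum and two inductions. It uses no compactness argument for the approximate solutions, no comparison principle and no convexity assumption. For time step $h$ and mesh size $k$, the time-space feedback is shown to be optimal up to $O(h^{1/2}+kh^{-3/2})$. The original condition $k=O(h^{2+\gamma})$, $\gamma>0$, can therefore be weakened to $k=o(h^{3/2})$. A planar example shows that $k=O(h^{3/2})$ does not suffice on general triangulations.

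**Keywords** Hamilton–Jacobi–Bellman equation · Dynamic programming · Semi-Lagrangian scheme · Optimal feedback control

**AMS Subject Classifications** 49L20 · 49L25 · 49M25

## 1 Introduction

The maximum principle describes an optimal control along a single trajectory. Dynamic programming treats all initial states together and leads to a feedback law. Its central object, the value function, solves a Hamilton–Jacobi–Bellman (HJB) equation in the viscosity sense [3] and must usually be computed numerically. One then has to show both that the computed values converge and that the controls obtained from them are nearly optimal.

Guo and Wu [11] did this for the finite horizon problem without discount. They prove that the time-discrete values are equicontinuous, extract a limit, and identify it by monotonicity, consistency and uniqueness of viscosity solutions, in the manner of [4]. Separate estimates then treat the interpolation and the trajectories.

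Other routes are known. Doubling of variables gives the rate $h^{1/2}$ in time [6,9], and the bound $O(h^{1/2}+kh^{-1/2})$ for the values in the discounted problem is due to Falcone and Giorgi [9] (see [2, Theorem 2.1]). A direct comparison of costs easily bounds the exact value from above by the time-discrete one, up to $O(h)$ [15, Theorem 3.2]. The opposite inequality is harder, because a measurable control must be replaced by a step control. First order bounds are given under further assumptions: semiconcavity in [15], convexity and regularity of the computed controls in [7], and a discount and regularity of the controls in [2]. For minimizing sequences in time-discretized stochastic problems, see [5].

We now state the problem. Let $T>0$ and let $\mathbb U\subset\mathbb R^m$ be nonempty and compact. A control is a measurable map $u:[s,T]\to\mathbb U$. Its trajectory and cost are

$$
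y'(t)=f(y(t),t,u(t)),\quad y(s)=x\in\mathbb R^n,\qquad
J_{x,s}(u)=\int_s^T L(y(t),t,u(t))\,dt+\psi(y(T)). \tag{1.1}
$$

The value function is $w(x,s)=\inf_u J_{x,s}(u)$. Write $F=(f,L)$, a map with values in $\mathbb R^{n+1}$. All norms are Euclidean. We assume that, for some constants $M$ and $\Lambda$ and all values of the arguments,

$$
\begin{cases}
\|F\|\le M,\quad |\psi|\le M,\quad F(x,t,\cdot)\text{ is continuous},\\
\|F(x,t,u)-F(y,s,u)\|\le\Lambda(\|x-y\|+|t-s|),\\
|\psi(x)-\psi(y)|\le\Lambda\|x-y\|.
\end{cases}\tag{1.2}
$$

This is equivalent to hypothesis (1.8) of [11]. The letter $C$ denotes constants that depend only on $T$, $M$ and $\Lambda$.

It is classical [3, Chap. III] that under (1.2), $w$ is the unique bounded uniformly continuous viscosity solution of

$$
-w_s-\min_{u\in\mathbb U}\{\nabla_xw\cdot f(x,s,u)+L(x,s,u)\}=0,\qquad w(\cdot,T)=\psi .
$$

This fact, which [11] also takes from the literature, only gives the limit its name. No proof below uses it.

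This paper makes two contributions.

(a) We prove all the convergence theorems of [11], including the final one, Theorem 4.4, directly from the definitions. A forward induction (Lemma 2.2) shows that every control can be sampled once per time step with little change in cost. This one statement gives both inequalities between the exact and time-discrete values, their uniformity, and the true cost of the feedback. It replaces the equicontinuity estimates, the passage to the viscosity limit and the trajectory estimate of [11]. A backward induction (Lemma 3.1) replaces both the Lipschitz estimate and the interpolation estimate.

(b) The same proof weakens the mesh condition for the feedback from $k=O(h^{2+\gamma})$ to $k=o(h^{3/2})$. An example shows that $o$ cannot be replaced by $O$ on general triangulations. To our knowledge this threshold is new. The rates for the values are the known ones.

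The ideas have earlier sources. The choice made in Lemma 2.2 is the extremal shift rule of Krasovskii and Subbotin [13]. The closest results are the $O(h^{1/2})$ estimates for Euler approximations of nonconvex differential inclusions [8,10], and the lemma can also be read as a deterministic form of the random Euler method [12]. Lemma 3.1 is a variance computation suggested by the Markov chain interpretation of interpolation [1,14]. The last step, in Sect. 4.2, is the standard bound for greedy policies [16], and is a shortened form of (4.29)–(4.30) in [11].

Sections 2 and 3 treat the time and space discretizations, and Sect. 4 completes the proof with the feedback controls. Section 5 contains the example, which the proof does not need. Section 6 concludes.

## 2 Time-discretization scheme

Fix an integer $N>T$ and put $h=T/N<1$, $s_j=jh$. For $s\in[s_j,s_{j+1})$ and a function $\phi$ of the state, set

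$$
P_s\phi(x,u)=(s_{j+1}-s)L(x,s,u)+\phi\big(x+(s_{j+1}-s)f(x,s,u)\big).
$$

With the notation $W_j=w_h(\cdot,s_j)$, scheme (2.1) of [11] reads

$$
w_h(\cdot,T)=\psi,\qquad w_h(x,s)=\min_{u\in\mathbb U}P_sW_{j+1}(x,u),\quad s\in[s_j,s_{j+1}). \tag{2.1}
$$

By backward induction the $W_j$ are continuous and the minima are attained.

Given $(x,s)$ with $s<T$, let $t_0=s$ and let $t_1<\dots<t_p=T$ be the grid times after $s$. Then $p\le N$ and $h_l=t_{l+1}-t_l\le h$. A sequence $a=(a_0,\dots,a_{p-1})\in\mathbb U^p$ has the discrete trajectory and cost

$$
y_0=x,\quad y_{l+1}=y_l+h_lf(y_l,t_l,a_l),\qquad
J^h_{x,s}(a)=\sum_{l<p}h_lL(y_l,t_l,a_l)+\psi(y_p).
$$

We write $u_a$ for the step control equal to $a_l$ on $[t_l,t_{l+1})$.

**Lemma 2.1** *Assume (1.2). For every $a\in\mathbb U^p$,*

$$
J^h_{x,s}(a)-w_h(x,s)=\sum_{l<p}\big[h_lL(y_l,t_l,a_l)+w_h(y_{l+1},t_{l+1})-w_h(y_l,t_l)\big]. \tag{2.2}
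$$

*Consequently $w_h(x,s)=\min_aJ^h_{x,s}(a)$.*

*Proof* The sum telescopes. By (2.1) each bracket is nonnegative, and it vanishes when $a_l$ attains the minimum at $(y_l,t_l)$. □

**Lemma 2.2** [Sampling] *Assume (1.2). For every $(x,s)\in\mathbb R^n\times[0,T)$ and every control $u$, there are times $\tau_l\in[t_l,t_{l+1})$ such that the samples $a_l=u(\tau_l)$ satisfy*

$$
|J^h_{x,s}(a)-J_{x,s}(u)|\le C\sqrt h .
$$

*Proof* Let $y(\cdot)$ be the trajectory of $u$. Suppose that $a_0,\dots,a_{l-1}$ have been chosen. They determine $y_l$ and the accumulated error in state and running cost,

$$
e_l=\sum_{i<l}\int_{t_i}^{t_{i+1}}\big[F(y_i,t_i,a_i)-F(y(t),t,u(t))\big]\,dt\in\mathbb R^{n+1}.
$$

Each summand has norm at most $2Mh$, so $\|e_l\|\le2MT$. The first $n$ coordinates of $e_l$ form the vector $y_l-y(t_l)$. Hence $\|y_l-y(t)\|\le\|e_l\|+Mh$ on $[t_l,t_{l+1}]$.

Choose $\tau_l\in[t_l,t_{l+1})$ at which the function $t\mapsto e_l\cdot F(y_l,t_l,u(t))$ does not exceed its mean over this interval. Then

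$$
\begin{aligned}
e_l\cdot(e_{l+1}-e_l)&\le\int_{t_l}^{t_{l+1}}e_l\cdot\big[F(y_l,t_l,u(t))-F(y(t),t,u(t))\big]\,dt\\
&\le\Lambda h\,\|e_l\|\big(\|e_l\|+(M+1)h\big).
\end{aligned}
$$

Therefore

$$
\|e_{l+1}\|^2=\|e_l\|^2+2e_l\cdot(e_{l+1}-e_l)+\|e_{l+1}-e_l\|^2\le(1+2\Lambda h)\|e_l\|^2+Ch^2 .
$$

Since $e_0=0$ and $ph\le T$, we get $\|e_p\|^2\le CT\exp(2\Lambda T)\,h$. The running costs differ by the last coordinate of $e_p$, and the final costs differ by at most $\Lambda\|e_p\|$. □

The samples of a step control do not depend on the times $\tau_l$. So Lemma 2.2 includes the estimate

$$
|J^h_{x,s}(a)-J_{x,s}(u_a)|\le C\sqrt h\qquad\text{for every }a\in\mathbb U^p. \tag{2.3}
$$

**Theorem 2.1** *Assume (1.2). Then $|w_h-w|\le C\sqrt h$ on $\mathbb R^n\times[0,T]$.*

*Proof* At $s=T$ both functions equal $\psi$. For $s<T$, Lemmas 2.1 and 2.2 give $w_h(x,s)\le J_{x,s}(u)+C\sqrt h$ for every control $u$. By (2.3), $w(x,s)\le J^h_{x,s}(a)+C\sqrt h$ for every $a$. Take the infimum over $u$ and the minimum over $a$. □

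This contains Theorem 2.1 of [11].

## 3 Space-discretization scheme

As in [11], let $\Omega\subset\mathbb R^n$ be a closed bounded polyhedron such that, for the steps $h$ under consideration,

$$
x+hf(x,s,u)\in\Omega\qquad\text{for all }(x,s,u)\in\Omega\times[0,T]\times\mathbb U. \tag{3.1}
$$

Take a triangulation of $\Omega$ with nodes $x_i$, and let $k$ be the largest diameter of its simplices. The barycentric coordinates $\lambda_i(x)\ge0$ of a point $x\in\Omega$ satisfy

$$
\sum_i\lambda_i(x)=1,\qquad\sum_i\lambda_i(x)x_i=x,\qquad\|x_i-x\|\le k\ \text{ if }\lambda_i(x)>0. \tag{3.2}
$$

Scheme (3.2)–(3.3) of [11] defines continuous piecewise affine functions on $\Omega$ by

$$
V_N(x_i)=\psi(x_i),\qquad V_j(x_i)=\min_{u\in\mathbb U}P_{s_j}V_{j+1}(x_i,u),\qquad V_j(x)=\sum_i\lambda_i(x)V_j(x_i). \tag{3.3}
$$

The approximate value $w_h^k(x,s)$ equals $V_j(x)$ at $s=s_j$ and is affine in $s$ on each $[s_j,s_{j+1}]$.

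We compare $V_j$ and $W_j$ at two different points, which makes a preliminary Lipschitz bound unnecessary. Put

$$
K=(1+\Lambda)\exp(\Lambda T),\qquad\varepsilon=Kk\sqrt{N+1}\le Ck/\sqrt h .
$$

**Lemma 3.1** *Assume (1.2) and (3.1). For $0\le j\le N$, $x\in\Omega$ and $y\in\mathbb R^n$,*

$$
|V_j(x)-W_j(y)|\le K\|x-y\|+\varepsilon .
$$

*Proof* For $r\ge0$ let $d_r(x,y)=(\|x-y\|^2+rk^2)^{1/2}$. By (3.2),

$$
\sum_i\lambda_i(x)\|x_i-y\|^2=\|x-y\|^2+\sum_i\lambda_i(x)\|x_i-x\|^2\le\|x-y\|^2+k^2 .
$$

The Cauchy–Schwarz inequality then gives

$$
\sum_i\lambda_i(x)\,d_r(x_i,y)\le d_{r+1}(x,y). \tag{3.4}
$$

Define $K_N=\Lambda$ and $K_j=\Lambda h+(1+\Lambda h)K_{j+1}$, so that $1+K_j=(1+\Lambda)(1+\Lambda h)^{N-j}\le K$. It suffices to prove by backward induction that

$$
|V_j(x)-W_j(y)|\le K_j\,d_{N-j+1}(x,y). \tag{3.5}
$$

For $j=N$, average the inequalities $|\psi(x_i)-\psi(y)|\le\Lambda d_0(x_i,y)$ and use (3.4).

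Suppose that (3.5) holds for $j+1$. An Euler step with a common control multiplies the distance between two points, and hence each $d_r$, by at most $1+\Lambda h$. Thus

$$
\begin{aligned}
|V_j(x_i)-W_j(y)|&\le\max_{u\in\mathbb U}\big|P_{s_j}V_{j+1}(x_i,u)-P_{s_j}W_{j+1}(y,u)\big|\\
&\le\Lambda h\|x_i-y\|+K_{j+1}(1+\Lambda h)\,d_{N-j}(x_i,y)\le K_j\,d_{N-j}(x_i,y).
\end{aligned}
$$

Averaging with (3.4) gives (3.5) for $j$. □

**Theorem 3.1** *Assume (1.2) and (3.1). Then*

$$
|w_h^k-w|\le C\big(\sqrt h+k/\sqrt h\big)\quad\text{on }\Omega\times[0,T].
$$

*Proof* Let $s\in[s_j,s_{j+1})$ and $\delta=(1+K)Mh+\varepsilon$. The step in (2.1) moves $x$ by at most $Mh$, and its running cost is at most $Mh$ in absolute value. So Lemma 3.1 gives $|w_h(x,s)-V_{j+1}(x)|\le\delta$. The case $s=s_j$, together with $|V_j-W_j|\le\varepsilon$, gives $|V_j(x)-V_{j+1}(x)|\le\delta+\varepsilon$.

Since $w_h^k(x,s)$ lies between $V_j(x)$ and $V_{j+1}(x)$, we obtain $|w_h^k-w_h|\le2\delta+\varepsilon$. This also holds at $s=T$, by Lemma 3.1. Now apply Theorem 2.1. □

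This contains Theorem 3.2 of [11], where $k=O(h^{1+\gamma})$. Lemma 3.1 with $y=x$ gives Theorem 3.1 of [11], up to the value of the constant.

## 4 Approximation of optimal feedback control

Starting from $y_0=z$, each scheme selects $a_j\in\mathbb U$ from the current state $y_j$ and moves to $y_{j+1}=y_j+hf(y_j,s_j,a_j)$. The step control $u_a$ is then applied to the continuous system (1.1). In [11], $a_j$ is a minimizer of least norm. Here any minimizer is allowed.

For every $a\in\mathbb U^N$, estimate (2.3) and Theorem 2.1 give

$$
0\le J_{z,0}(u_a)-w(z,0)\le\big[J^h_{z,0}(a)-w_h(z,0)\big]+C\sqrt h . \tag{4.1}
$$

It remains to bound the bracket, which is the sum (2.2).

### 4.1 Time-discretization case

Let $a_j$ minimize $P_{s_j}W_{j+1}(y_j,\cdot)$, and put $u_h^*=u_a$.

**Theorem 4.1** *Assume (1.2). For every $z\in\mathbb R^n$, we have $J^h_{z,0}(a)=w_h(z,0)$ and*

$$
0\le J_{z,0}(u_h^*)-w(z,0)\le C\sqrt h .
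$$

*Proof* Every term of (2.2) vanishes. Apply (4.1). □

Together with Lemma 2.1, this contains Theorems 4.1 and 4.2 of [11].

### 4.2 Time-space discretization case

Let $z\in\Omega$, let $a_j$ minimize $P_{s_j}V_{j+1}(y_j,\cdot)$, and put $u_k^*=u_a$. By (3.1), all the $y_j$ lie in $\Omega$.

**Theorem 4.2** [Main theorem] *Assume (1.2) and (3.1). For every $z\in\Omega$,*

$$
0\le J^h_{z,0}(a)-w_h(z,0)\le Ck/h^{3/2}, \tag{4.2}
$$

$$
0\le J_{z,0}(u_k^*)-w(z,0)\le C\big(\sqrt h+k/h^{3/2}\big). \tag{4.3}
$$

*In particular, if $h\to0^+$ and $k=o(h^{3/2})$, then $J_{z,0}(u_k^*)\to\inf_uJ_{z,0}(u)$ uniformly in $z\in\Omega$.*

*Proof* By Lemma 3.1, $|V_{j+1}-W_{j+1}|\le\varepsilon$ on $\Omega$. Hence

$$
P_{s_j}W_{j+1}(y_j,a_j)\le P_{s_j}V_{j+1}(y_j,a_j)+\varepsilon=\min_{u\in\mathbb U}P_{s_j}V_{j+1}(y_j,u)+\varepsilon\le W_j(y_j)+2\varepsilon .
$$

So each of the $N$ terms of (2.2) lies in $[0,2\varepsilon]$. Since $2N\varepsilon\le Ck/h^{3/2}$, this proves (4.2). Then (4.1) gives (4.3). □

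Estimate (4.2) improves the bound $O(k/h^2)$ in Theorem 4.3 of [11]. The last assertion contains Theorem 4.4 of [11], where $k=O(h^{2+\gamma})$.

## 5 An example

We show that the exponent $3/2$ is not an artifact of the proof. Let $T=1$, $\mathbb U=\{0,1\}$, $\Omega=[-1,3]^2$ and $z=(0,0)$. Write $x=(\xi,\eta)$ and $\theta(r)=\min\{1,\max\{0,3-r\}\}$, and take

$$
f=\big(\theta(\xi),\,u\,\theta(\eta)\big),\qquad L=1-u,\qquad\psi=-\min\{|\xi-1|,2\}. \tag{5.1}
$$

Conditions (1.2) and (3.1) hold for all $h<1$. Every trajectory from $z$ has $\xi(t)=t$. Hence $J_{z,0}(u)=\int_0^1(1-u)\,dt$ and $w(z,0)=0$.

**Proposition 5.1** *For problem (5.1) there are steps $h\to0^+$ and triangulations with $k=\sqrt{48}\,h^{3/2}$ such that $J_{z,0}(u_k^*)\ge\frac12-h$, for every choice of minimizers.*

*Proof* Let $q\ge3$ be odd, and put $N=6q^2$, $h=1/N$, $\kappa=h/q$. Cut $\Omega$ along the lines $\xi\in2\kappa\mathbb Z$ and $\eta\in\kappa\mathbb Z\setminus\{0\}$. This gives rectangles of size $2\kappa\times\kappa$ and one row of squares centered on $\eta=0$.

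If a rectangle has a horizontal side with $\eta\in h\mathbb Z$, join the midpoint of that side to the two opposite corners. Split every other cell by a diagonal. The result is a triangulation with $k=\sqrt8\,\kappa=\sqrt{48}\,h^{3/2}$.

For $1\le i\le j\le N$, the point $(s_j,ih)$ is a node. If $j<N$, both controls send it to a point of the same form with index $j+1$. Since $\psi(1,\eta)=0$, backward induction gives

$$
V_j(s_j,ih)=0,\qquad1\le i\le j\le N. \tag{5.2}
$$

Next take a node with $\eta\notin h\mathbb Z$ and $\xi,\eta\le2$. Because $q$ is odd, the control $u=1$ sends it to the midpoint of an edge whose ends again have second coordinate outside $h\mathbb Z$. Thus

$$
V_j(\xi,\eta)\le\tfrac12V_{j+1}(\xi+h-\kappa,\eta+h)+\tfrac12V_{j+1}(\xi+h+\kappa,\eta+h).
$$

Iterate this from a corner $(\xi,\pm\kappa)$ of a square containing $(s_j,0)$. This is allowed, since all coordinates stay at most $1+(N+2)\kappa\le2$. If $\sigma$ is a sum of $r=N-j$ independent symmetric signs, we obtain

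$$
V_j(\xi,\pm\kappa)\le-\mathbb E|\xi-s_j+\kappa\sigma|\le-\kappa\,\mathbb E|\sigma|\le-\kappa\sqrt{r/3}.
$$

The second inequality uses the symmetry of $\sigma$. The third follows from $\mathbb E\sigma^4\le3r^2$ and Hölder's inequality $r=\mathbb E\sigma^2\le(\mathbb E|\sigma|)^{2/3}(\mathbb E\sigma^4)^{1/3}$. By interpolation,

$$
V_j(s_j,0)\le-\kappa\sqrt{(N-j)/3}. \tag{5.3}
$$

Suppose now that $y_j=(s_j,0)$. By (5.2) and (5.3),

$$
P_{s_j}V_{j+1}(y_j,1)=0,\qquad P_{s_j}V_{j+1}(y_j,0)\le h-\kappa\sqrt{(N-j-1)/3}.
$$

The last expression is negative when $N-j-1>3q^2=N/2$. The feedback must then choose $a_j=0$, and $y_{j+1}=(s_{j+1},0)$. So $u_k^*=0$ during the first $N/2-1$ steps, and its cost is at least $\frac12-h$. □

## 6 Concluding remarks

Both discretizations are handled by the same observation: errors without a systematic direction add in squares. In time, the sampling point is chosen to make this so, and $N$ errors of size $h$ contribute $h\sqrt N$. In space, linear interpolation preserves the mean, and $N$ errors of size $k$ contribute $k\sqrt N$. The feedback may pay the second amount at every step, which accounts for the term $k/h^{3/2}$.

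In the example of Sect. 5 the computed values converge uniformly, by Theorem 3.1, while the controls are not minimizing. The mesh there is specially constructed, and particular families of meshes may allow a weaker condition. We do not claim that the rate $\sqrt h$ in Theorems 2.1 and 4.1 is optimal.
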